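# Optimal K-Space Guarantees for Two-Stage Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be learned by training a binary classifier to tell same-class pairs from different-class pairs. Kumar et al. (2012) supported this approach with a bound for two classes: the final error is at most the hinge loss on pairs, plus a term that grows with the inverse margin. In this paper we determine the best possible bound of this kind. For every kernel, finite label set and finite family of bounded pair losses, an efficient learner attains the largest Bayes risk compatible with those losses, once the losses and the risk are relaxed by $\tilde O(n^{-1/2})$. No learner can guarantee less than this Bayes risk. We also find the exact worst case over kernels for $k$ classes with arbitrary proportions. A second learner attains it up to any fixed factor greater than one and an additive $\tilde O(k/n)$, with no dependence on the margin or the radius.

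## 1. Introduction

Multiple Kernel Learning (MKL) builds a kernel for a given task out of a list of base kernels. In the two-stage method of Kumar et al. (2012), each pair of training instances becomes an example in a new space, the *K-space*, labeled by whether the two classes agree. The first stage fits a classifier to these examples. The second stage uses its score as a kernel. The method therefore rests on a conversion from performance on pairs to performance on single instances.

Earlier theory falls into two groups. The first concerns the training of the pair classifier. Kar (2013) bounded its expected loss in terms of its training loss, and Kar et al. (2013) treated online training. These results leave the conversion itself unchanged.

The second group concerns conversions in related settings: good similarity functions (Balcan & Blum, 2006), target alignment (Cristianini et al., 2001; Cortes et al., 2012), and binary pair classifiers of product form (Bao et al., 2022). To our knowledge, the optimal conversion for a general pair classifier has not been determined. In addition, the theorem of Kumar et al. assumes two classes and unweighted pairs, whereas their experiments have up to 256 classes and rebalance the pairs.

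In this paper we solve the conversion problem for any number of classes and any bounded pair losses. We show that every monotone upper bound on the *Bayes* risk in terms of such losses is attained by an efficient learner, up to sampling error. This holds for each kernel separately. The learner builds artificial labels that look as good as the true ones in K-space, and it predicts the true labels as well as the Bayes rule predicts the artificial ones.

We then make the guarantee explicit. We compute the exact worst-case error as a function of the pair loss and the class proportions, give a learner that attains it at a margin-free rate, and prove a matching lower bound. For equally likely classes we also show that the product of K-space precision and recall is an attainable accuracy.

## 2. Method

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$ and $k\ge2$. Write $\pi_c=P(y=c)$ and $\mathrm{err}(f)=P(f(x)\ne y)$. All functions are assumed measurable. Given base kernels $K_1,\dots,K_p$, a pair of labeled instances has K-example and K-label

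$$z_{xx'}=(K_1(x,x'),\dots,K_p(x,x')),\qquad t_{yy'}=2\cdot\mathbf 1\{y=y'\}-1 .$$

A function $h:\mathbb R^p\to\mathbb R$ gives the symmetric similarity $\tilde K_h(x,x')=h(z_{xx'})$. It is a *K-classifier* if $\tilde K_h$ is positive semi-definite (PSD). Its hinge loss at margin $\gamma$ is

$$HL_{h,\gamma}=E_{P\times P}\,[1-t_{yy'}h(z_{xx'})/\gamma]_+ .$$

For $k=2$ and a K-classifier with $h(z_{xx})\le R^2$, the main theorem of Kumar et al. learns from $n$ IID examples a classifier such that, with probability $1-\delta$,

$$\mathrm{err}(\hat f)\le HL_{h,\gamma}+O\left(\sqrt{\frac{R^4\ln(1/\delta)}{\gamma^2n}}\right).\tag{1}$$

As in (1), we take $h$ to be fixed, or trained on separate data. We describe two replacements for the second stage.

**The simulation rule.** A *K-loss* is a symmetric function $W$ from pairs of labeled instances to $[0,1]$. Examples are the hinge loss divided by $1+R^2/\gamma$, and the indicators of false positive and false negative pairs. For signed measures write $W(M,M')=\iint W\,dM\,dM'$ and $W(M)=W(M,M)$.

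The rule receives K-losses $W_1,\dots,W_d$ and a cost $\ell(a,c)\in[0,1]$ for predicting $a$ when the class is $c$. It splits the sample into three parts of size $T=\lfloor n/3\rfloor$: examples $(x_i,y_i)$, examples $(x_i',y_i')$, and a validation set. Let $\eta=\sqrt{\ln(k(d+1))/T}$. For $i=1,\dots,T$ it does the following.

1. Form distributions over the classes and over $j\in\{0,\dots,d\}$:
$$q_i(c\mid x)\propto e^{-\eta\sum_{s<i}\phi_s(x,c)},\qquad \lambda_{i,j}\propto e^{\eta\sum_{s<i}v_{s,j}} .$$
Let $f_i(x)$ be the first $a$ that minimizes $\sum_c q_i(c\mid x)\ell(a,c)$.

2. Define the tests $\phi_{i,0}(x,c)=1-\ell(f_i(x),c)$ and, for $j\ge1$,
$$\phi_{i,j}(x,c)=\frac1T\sum_{c'}\Big(\sum_{s<i}q_s(c'\mid x_i)+(T-i)\mathbf 1\{c'=y_i\}\Big)W_j\big((x,c),(x_i,c')\big).$$
Put $\phi_i=\sum_j\lambda_{i,j}\phi_{i,j}$.

3. Compare simulated and true labels on each test:
$$v_{i,j}=\sum_c q_i(c\mid x_i')\,\phi_{i,j}(x_i',c)-\phi_{i,j}(x_i',y_i').$$

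The output is the $f_i$ with the smallest validation cost.

**The landmark rule.** This rule receives only $h$ and $\delta$. It sets aside $B=\lceil20\ln(4/\delta)\rceil$ blocks of $m=\lfloor n/(2B)\rfloor$ examples and keeps the rest for validation. For a threshold $\tau$, let $S_\tau(x,x')=\mathbf 1\{\tilde K_h(x,x')>\tau\}$. For a block $(x_j,y_j)_{j\le m}$, let

$$\hat e_c(x)=\frac1m\sum_{j=1}^m\mathbf 1\big\{S_\tau(x,x_j)\ne\mathbf 1\{y_j=c\}\big\}.$$

This measures how much the neighborhood of $x$ differs from class $c$. The *candidates* for class $c$ are:

- the empty set;
- the sets $\{x:S_\tau(x,x_j)=1\}$, for all $\tau$ and all block points $x_j$;
- the sets $\{x:\hat e_c(x)<\theta\}$, for all blocks, $\tau$ and $\theta$.

For each class, the rule selects the candidate $A_c$ with the smallest one-versus-rest validation error. Let $c^*$ be the class for which this error is largest. The rule predicts the first $c\ne c^*$ with $x\in A_c$, and predicts $c^*$ if there is none.

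### 2.1. Connection to Outcome Indistinguishability

Replacing true labels by simulated ones that pass given tests is the idea of outcome indistinguishability (Dwork et al., 2021). Gopalan et al. (2023) used the Bayes rule of the simulation to bound the true risk. Haghtalab et al. (2023) analyzed no-regret dynamics of the kind used in steps 1 and 3. We borrow all three ideas.

The difficulty here is that $W(Q)$ is quadratic in $Q$, so the distributions with small K-loss need not form a convex set. For example, swapping two class labels preserves every K-label, while averaging the two distributions erases the distinction between those classes. Hence the duality between maximal Bayes risk and minimax prediction over convex sets (Grünwald & Dawid, 2004) does not apply, and an average of good simulations may be bad. The weights in step 2 are chosen to control that average.

### 2.2. Connection to Learning with Similarity Functions

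Landmarks and class averages of a similarity are familiar from Balcan & Blum (2006), and a class-average predictor also underlies the guarantees for alignment (Cortes et al., 2012). Our analysis shows that the two kinds of predictor compensate for each other exactly.

The closest exact result is that of Bao et al. (2022). For two classes, if a pair classifier has the form $g(x)g(x')$ and error $\epsilon$, then $g$ has error $(1-\sqrt{1-2\epsilon})/2$ up to sign. For several classes, Meilă (2012) proved that pair disagreement and misclassification are locally equivalent distances between partitions. In both cases the pair classifier already comes from a partition. Here it is arbitrary, and the partition has to be learned.

## 3. Theoretical Results

We first state the optimal guarantee for a given kernel, and then its exact worst case over kernels. All constants in $O(\cdot)$ are absolute. Proofs are in the supplementary material below.

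Write $\mathrm{risk}_Q(f)=E_Q\,\ell(f(x),y)$ and $\mathrm{Bayes}(Q)=\inf_f\mathrm{risk}_Q(f)$. Define

$$\Phi(\omega_1,\dots,\omega_d)=\sup\{\mathrm{Bayes}(Q):W_j(Q)\le\omega_j\text{ for all }j\},$$

where $Q$ ranges over all distributions on $\mathcal X\times\mathcal Y$.

**Theorem 3.1** *Let $P$ be any distribution, let $W_1,\dots,W_d$ be K-losses, and let $n\ge3$. There is a $\Delta=O\big(\sqrt{\ln(kdn/\delta)/n}\big)$ such that the following holds with probability at least $1-\delta$. For the output $\hat f$ of the simulation rule, some distribution $Q$ with the same $\mathcal X$-marginal as $P$ satisfies*

$$\mathrm{risk}_P(\hat f)\le\mathrm{Bayes}(Q)+\Delta,\qquad W_j(Q)\le W_j(P)+\Delta\quad(1\le j\le d).$$

*In particular,*

$$\mathrm{risk}_P(\hat f)\le\Phi\big(W_1(P)+\Delta,\dots,W_d(P)+\Delta\big)+\Delta .$$

The function $\Phi$ cannot be lowered. No classifier beats the Bayes rule, so any guarantee valid for all $P$ with $W_j(P)\le\omega_j$ is at least $\Phi(\omega)$, whatever the sample size or running time.

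The exponent of $n$ cannot be improved in general either. Let $W_j$ be the average error of a fixed classifier $g_j$ on the two instances. The theorem then learns $\{g_1,\dots,g_d\}$ agnostically with excess error $2\Delta$, and this requires order $n^{-1/2}$ (Anthony & Bartlett, 1999, Chapter 5).

To compare with (1), let $\Phi_{h,\gamma}(v)$ be the largest Bayes error of a distribution on which the K-classifier $h$ has hinge loss at most $v$. Taking $d=1$ gives, for any number of classes,

$$\mathrm{err}(\hat f)\le\Phi_{h,\gamma}\big(HL_{h,\gamma}+(1+R^2/\gamma)\Delta\big)+\Delta.\tag{2}$$

Thus the identity function in (1) is replaced by the best function for the kernel at hand.

Two lemmas give the theorem. The first says that the tests are passed on average. The second turns these linear conditions into a bound on a quadratic loss. Let $Q_i$ have the $\mathcal X$-marginal of $P$ and conditional law $q_i$, and put

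$$G_i=\frac1T\Big(\sum_{s<i}Q_s+(T-i)P\Big),\qquad \bar Q=\frac1T\sum_{i=1}^TQ_i .$$

**Lemma 3.2** *For some $\Delta_0=O\big(\sqrt{\ln(kd/\delta)/n}\big)$, with probability at least $1-\delta/2$,*

$$\frac1T\sum_i\big(\mathrm{risk}_P(f_i)-\mathrm{Bayes}(Q_i)\big)\le\Delta_0,\qquad\max_{j\ge1}\frac1T\sum_iW_j(Q_i-P,G_i)\le\Delta_0 .$$

**Lemma 3.3** *For any distributions $P,Q_1,\dots,Q_T$ and any K-loss $W$,*

$$W(\bar Q)-W(P)\le\frac2T\sum_iW(Q_i-P,G_i)+\frac1T .$$

Bound (2) is implicit and still involves $R^2/\gamma$. Our second result is explicit and free of this ratio. Let $\epsilon_\tau$ be the probability that $S_\tau(x,x')\ne\mathbf 1\{y=y'\}$.

**Definition** For class proportions $\pi$ and $\epsilon\ge0$, let

$$\Psi_\pi(\epsilon)=\max\Big\{\sum_cr_c-\max_cr_c\ :\ 0\le r_c\le\pi_c,\ \ \sum_cr_c(2\pi_c-r_c)\le\epsilon\Big\}.\tag{3}$$

**Theorem 3.4** *Let $h$ be any function, not necessarily bounded or PSD, and suppose that $\epsilon_\tau\le\epsilon$ for some $\tau$. This holds with $\epsilon=HL_{h,\gamma}/2$ for every $\gamma>0$. With probability at least $1-\delta$, the landmark rule satisfies*

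$$\sqrt{\mathrm{err}(\hat f)}\le\sqrt{\Psi_\pi(\epsilon)}+O\left(\sqrt{\frac{k\ln(kn)\ln(2/\delta)}{n}}\right).$$

*Hence, for every $\alpha\in(0,1]$,*

$$\mathrm{err}(\hat f)\le(1+\alpha)\Psi_\pi(\epsilon)+O\left(\frac{k\ln(kn)\ln(2/\delta)}{\alpha n}\right).$$

The main step shows that the best one-versus-rest errors nearly obey the constraint in (3). Write $\mathrm{err}_c(A)=P(\mathbf 1\{x\in A\}\ne\mathbf 1\{y=c\})$ and $\beta^2=\ln(100kn)/m$.

**Lemma 3.5** *In the setting of Theorem 3.4, suppose that $m\ge1$ and $\beta\le1$. With probability at least $1-\delta/2$, there is a vector $\rho$ feasible in (3) such that every class $c$ has a candidate $A$ with $\sqrt{\mathrm{err}_c(A)}\le\sqrt{\rho_c}+8\beta$.*

The function $\Psi_\pi$ is exact for every $\pi$ and $\epsilon$.

**Theorem 3.6** *Let $\gamma=1$.*

*(a) For all $\pi$ and $\epsilon$, there is a problem with proportions $\pi$, one base kernel and an affine $h$, such that $HL_{h,1}\le2\epsilon$ and the Bayes error is $\Psi_\pi(\epsilon)$. For $k=2$, one can take a K-classifier with $R=1$.*

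*(b) For all $\pi$, $\epsilon$ and integers $N>n$, there is a K-classifier with $R^2<k(N+1)$ such that every learner has expected error at least $\Psi_\pi(\epsilon)-n/N$ on some $P$ with proportions $\pi$ and $HL_{h,1}\le2\epsilon$.*

*(c) For $4\le k\le n$, there is a K-classifier such that every learner has expected error $\Omega(k/n)$ on some $P$ with $HL_{h,1}=0$.*

By (b), even for PSD kernels, no bound whose remainder vanishes uniformly in $R^2/\gamma$ has a smaller leading term. By (a), this uniformity is not needed for two classes or for general similarities. For $k\ge3$ and a fixed PSD kernel, the optimal function is the one in (2), which may be smaller.

## 4. Evaluation of the Bounds

We evaluate the guarantees analytically in three settings and then discuss their cost.

### 4.1. Unknown class proportions

**Proposition 4.1** *Let $\epsilon_k=(k-2)^2/(k-1)^3$. Then*

$$\max_\pi\Psi_\pi(\epsilon)=\begin{cases}(k-2)\sqrt{\dfrac{\epsilon}{k-1}},&0\le\epsilon\le\epsilon_k,\\[2ex]\dfrac{k-1}{k}-\dfrac1k\sqrt{\dfrac{k^2-k-1}{k-1}(1-k\epsilon)},&\epsilon_k\le\epsilon\le1/k,\\[2ex]\dfrac{k-1}{k},&\epsilon\ge1/k.\end{cases}$$

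The square-root behavior near zero for $k\ge3$ is caused by rare classes. Indeed $r_c(2\pi_c-r_c)\ge\pi_cr_c$, so $\Psi_\pi(\epsilon)\le\epsilon/\min_c\pi_c$.

### 4.2. Two classes

For $k=2$ and $HL_{h,\gamma}\le1$, the leading term is at most $(1-\sqrt{1-HL_{h,\gamma}})/2$. This is the curve that Bao et al. found for product classifiers. It is about a quarter of the leading term of (1) when the loss is small. At $HL_{h,\gamma}=1/2$, where (1) certifies only chance accuracy, it is below $0.147$. Taking $\alpha=1$ in Theorem 3.4 also gives

$$\mathrm{err}(\hat f)\le HL_{h,\gamma}+O\big(\ln(2n)\ln(2/\delta)/n\big).$$

### 4.3. Rebalanced K-examples

With many classes most pairs are negative, so it is useful to track the two kinds of mistake separately. Fix $\tau$, and put $\sigma=E\,S_\tau$ and $TP=E[S_\tau\mathbf 1\{y=y'\}]$. Assume $\sigma>0$.

**Corollary 4.2** *With $k+1$ suitable K-losses, the simulation rule satisfies, with probability at least $1-\delta$,*

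$$1-\mathrm{err}(\hat f)\ge\frac{[TP-\Delta]_+^2}{\sigma(\max_c\pi_c+\Delta)}-\Delta .$$

For equally likely classes, the right side tends to the K-space precision $TP/\sigma$ times the recall $k\,TP$. This can be informative even when $\epsilon_\tau\ge1/k$.

The product is nearly sharp. Let each of $g$ points carry $j$ whole classes, and let one more point carry any remaining classes. Set $S_\tau=1$ exactly when both instances are the same one of the first $g$ points. Precision is then $1/j$, recall is $gj/k$, and no classifier has accuracy above their product plus $1/k$.

### 4.4. Computational Efficiency

In the simulation rule, all the $q_i(\cdot\mid x)$ and $f_i(x)$ at one point can be computed in sequence with $O(ndk^2)$ operations and K-loss evaluations. Training therefore costs $O(n^2dk^2)$.

The landmark rule needs $O(n^2)$ similarity values. Only $O(n^2)$ combinations of a block and a threshold $\tau$ behave differently on the validation set. For each of them, all $\theta$ can be scanned in $O(kn)$ time, so training costs $O(kn^3)$.

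## 5. Conclusions and Future Work

Bounded losses in K-space say as much about an efficient learner as they say about the Bayes rule, up to sampling error. In the worst case over kernels, the guarantee given by the hinge loss is exactly $\Psi_\pi$, and attaining it requires no margin or radius assumption.

Neither rule is an SVM, and we do not claim these guarantees for the SVM second stage. We have also not shown that the logarithmic factors, or the dependence on $\alpha$ in Theorem 3.4, are necessary. A further question is how the optimal error passes from $\Psi_\pi$ to the kernel-specific function in (2) as $n$ grows past $R^2/\gamma$.

## Supplementary Material

### A. Results used

Besides the Hoeffding and Azuma–Hoeffding inequalities, we use four known facts.

**(F1)** Exponential weights with rate $\eta$, run for $T$ rounds over $N$ experts with losses in an interval of length $b$, has regret at most $\ln N/\eta+\eta Tb^2/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

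**(F2)** Let $\hat a$ be the mean of $m$ independent Bernoulli($a$) variables. Each of the events $\sqrt{\hat a}\ge\sqrt a+b$ and $\sqrt{\hat a}\le\sqrt a-b$ has probability at most $e^{-mb^2}$. This is Chernoff's bound combined with $\mathrm{KL}(a'\|a)\ge(\sqrt{a'}-\sqrt a)^2$.

**(F3)** A sum of independent nonnegative variables, each with mean at most one, is less than its mean plus one with probability at least $1/13$ (Feige, 2006, Theorem 1). By scaling, the average of $m$ IID copies of $\xi\ge0$ is at most $(1+1/m)E\xi$ with probability at least $1/13$.

**(F4)** Suppose a class of $\{0,1\}$-valued functions has at most $M$ patterns on any $2N$ points, and let $b=2\sqrt{\ln(8M/\delta)/N}$. With probability at least $1-\delta$ over $N$ IID examples, the true mean $a$ and empirical mean $\hat a$ of every function satisfy $a-\hat a\le b\sqrt a$ and $\hat a-a\le b\sqrt{\hat a}$ (Boucheron et al., 2005, Theorem 5.1). Hence $|\sqrt a-\sqrt{\hat a}|\le b$.

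### B. The simulation rule

**Proof of Lemma 3.2.** All tests take values in $[0,1]$, so $v_{i,j}\in[-1,1]$. Let $\mathcal F_{i-1}$ be generated by the examples of the first $i-1$ rounds. It determines $q_1,\dots,q_i$, $f_i$ and $\lambda_i$. Put $\bar v_{i,j}=E[v_{i,j}\mid\mathcal F_{i-1}]$.

Averaging $v_{i,j}$ over $(x_i',y_i')$ gives $\int\phi_{i,j}\,d(Q_i-P)$. For $j\ge1$, averaging $\phi_{i,j}(x,c)$ over $(x_i,y_i)$ gives $\int W_j((x,c),\cdot)\,dG_i$. Since $f_i$ is a Bayes rule for $Q_i$, we obtain

$$\bar v_{i,0}=\mathrm{risk}_P(f_i)-\mathrm{Bayes}(Q_i),\qquad\bar v_{i,j}=W_j(Q_i-P,G_i)\quad(j\ge1).$$

It remains to bound $\sum_i\bar v_{i,j}$. For each fixed $(x,y)$, apply (F1) to the weights $q_i(\cdot\mid x)$, with $y$ as the comparison expert. Integrating over $P$ gives, for every realization of the sample,

$$\sum_i\int\phi_i\,d(Q_i-P)\le\frac{\ln k}\eta+\frac{\eta T}8 .$$

Applying (F1) to the weights $\lambda_i$, with losses $-v_{i,j}$, gives for every $j$

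$$\sum_iv_{i,j}\le\sum_i\lambda_i\cdot v_i+\frac{\ln(d+1)}\eta+\frac{\eta T}2 .$$

Given $\mathcal F_{i-1}$ and $(x_i,y_i)$, the mean of $\lambda_i\cdot v_i$ is $\int\phi_i\,d(Q_i-P)$. Let $D=\sqrt{2T\ln(2(d+2)/\delta)}$. By Azuma–Hoeffding and a union bound over $d+2$ events, with probability at least $1-\delta/2$,

$$\sum_i\lambda_i\cdot v_i\le\sum_i\int\phi_i\,d(Q_i-P)+D,\qquad\sum_i\bar v_{i,j}\le\sum_iv_{i,j}+D\quad\text{for all }j.$$

Chaining the four inequalities gives $\sum_i\bar v_{i,j}\le2\sqrt{T\ln(k(d+1))}+2D$. ∎

**Proof of Lemma 3.3.** Let $H_i=\frac1T\big(\sum_{s\le i}Q_s+(T-i)P\big)$, so that $H_0=P$ and $H_T=\bar Q$. We have $H_i=G_i+Q_i/T$ and $H_{i-1}=G_i+P/T$. By bilinearity and symmetry,

$$W(H_i)-W(H_{i-1})=\frac2TW(Q_i-P,G_i)+\frac{W(Q_i)-W(P)}{T^2}.$$

The last term is at most $1/T^2$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 3.1.** Take $Q=\bar Q$. On the event of Lemma 3.2, Lemma 3.3 gives $W_j(Q)\le W_j(P)+2\Delta_0+1/T$. The Bayes risk is an infimum of linear functionals, so it is concave. Therefore

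$$\min_i\mathrm{risk}_P(f_i)\le\frac1T\sum_i\mathrm{Bayes}(Q_i)+\Delta_0\le\mathrm{Bayes}(Q)+\Delta_0 .$$

By Hoeffding's inequality, validation among the $T$ classifiers loses at most $\sqrt{2\ln(4T/\delta)/T}$, with probability at least $1-\delta/2$. ∎

### C. The landmark rule

**Proof of Lemma 3.5.** Fix $\tau$ with $\epsilon_\tau\le\epsilon$, and write $S=S_\tau$. Let

$$e_c(x)=\mathrm{err}_c(\{x':S(x,x')=1\}).$$

Then $E\,e_y(x)=\epsilon_\tau$, and $\hat e_c(x)$ is the mean of $m$ independent Bernoulli($e_c(x)$) variables.

*Step 1: single landmarks.* Let $a_c$ be the smallest $a$ with $P(e_c(x)\le a)\ge\beta^2$. Define the deterministic numbers

$$u_c=\min(a_c,\pi_c),\qquad w_c=[\sqrt{u_c}-4\beta]_+^2 .$$

Note that $P(e_c(x)<u_c)\le\beta^2$. The probability that, for some $c$, no block point has $e_c\le a_c$ is at most $ke^{-Bm\beta^2}\le\delta/4$. The empty set has error $\pi_c$. So, outside this event, each class has a candidate with error at most $u_c$.

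*Step 2: a good block.* Put $\xi(x,y)=[e_y(x)-w_y]_+$. Since $E[w_y-e_y(x)]_+\le\beta^2\sum_cw_c$,

$$E\xi\le\epsilon-\sum_cw_c(\pi_c-\beta^2).\tag{4}$$

Let $\hat\pi_c$ be the frequency of class $c$ in a block. Call the block *good* if

1. $\frac1m\sum_j\xi(x_j,y_j)\le(1+1/m)E\xi$;
2. $|\sqrt{\hat\pi_c}-\sqrt{\pi_c}|\le\beta$ for all $c$;
3. $P_x(\hat e_c(x)<w_c)\le2\beta^2$ for all $c$.

Condition 1 has probability at least $1/13$ by (F3). Condition 2 fails with probability at most $2ke^{-m\beta^2}\le1/100$ by (F2).

For condition 3, each $x$ with $e_c(x)\ge u_c$ has $\hat e_c(x)<w_c$ with probability at most $e^{-m\beta^2}$, again by (F2). By Markov's inequality, the mass of the $x$ for which this happens exceeds $\beta^2$ for some $c$ with probability at most $ke^{-m\beta^2}/\beta^2\le1/100$. The $x$ with $e_c(x)<u_c$ have mass at most $\beta^2$.

A block is thus good with probability at least $1/13-2/100>1/20$. With probability at least $1-\delta/4$ there is a good block, and we fix one.

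*Step 3: an integral inequality.* Let $D_c(\theta)=\{x:\hat e_c(x)<\theta\}$ and

$$I_c=\int_0^{\hat\pi_c}\mathrm{err}_c(D_c(\theta))\,d\theta .$$

Distinct classes are disjoint, so the triangle inequality for Hamming distance gives $\hat e_c(x)+\hat e_{c'}(x)\ge\hat\pi_c+\hat\pi_{c'}$ for $c\ne c'$. In particular, at most one class has $\hat e_c(x)<\hat\pi_c$. It follows that for every $(x,y)$,

$$\min(\hat e_y(x),\hat\pi_y)+\sum_{c\ne y}[\hat\pi_c-\hat e_c(x)]_+\le\hat e_y(x).$$

Indeed, this is immediate when the sum vanishes. Otherwise it is the triangle inequality for $y$ and the one contributing class.

The expectation of the left side over $(x,y)\sim P$ is $\sum_cI_c$. By symmetry of $S$, the expectation of the right side is $\frac1m\sum_je_{y_j}(x_j)$. Subtracting $\sum_c\hat\pi_cw_c$ and using condition 1, we get

$$\sum_c(I_c-\hat\pi_cw_c)\le\frac1m\sum_j\xi(x_j,y_j)\le\frac{m+1}mE\xi .$$

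Together with (4), this gives

$$\sum_c\Lambda_c\le\epsilon,\qquad\text{where }\Lambda_c=w_c(\pi_c-\beta^2)+\frac m{m+1}(I_c-\hat\pi_cw_c).$$

*Step 4: one class at a time.* Let $r_c=\min\{u_c,\min_\theta\mathrm{err}_c(D_c(\theta))\}$ and $\rho_c=[\sqrt{r_c}-8\beta]_+^2$. Class $c$ has a candidate with error at most $r_c$, and $\rho_c\le\pi_c$. So it suffices to prove $\Lambda_c\ge\rho_c(2\pi_c-\rho_c)$. We drop the subscript $c$.

If $w=0$, then $\rho=0$ and $\Lambda\ge0$. Suppose $w>0$. Then $\sqrt\pi>4\beta$, and by condition 2,

$$\rho\le[\sqrt w-4\beta]_+^2\le w\le(\sqrt\pi-4\beta)^2\le\hat\pi .$$

For $\theta\le w$, condition 3 shows that $D(\theta)$ has error at least $\pi-2\beta^2$. For all $\theta$, its error is at least $\rho$. Hence

$$I-\hat\pi w\ge X:=w(\pi-\hat\pi-2\beta^2)+(\hat\pi-w)\rho .$$

Since $\rho\le w$, we have $X\le w\pi\le w$. Since $1/(m+1)\le\beta^2$, it follows that $\frac m{m+1}X\ge X-\beta^2w$. Therefore

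$$\begin{aligned}\Lambda&\ge w(2\pi-\hat\pi)+(\hat\pi-w)\rho-4\beta^2w\\&=\rho(2\pi-\rho)+(w-\rho)(2\pi-\hat\pi-\rho)-4\beta^2w .\end{aligned}$$

The two factors of the middle term satisfy $w-\rho\ge\min(w,4\beta\sqrt w)$ and

$$2\pi-\hat\pi-\rho\ge2\pi-(\sqrt\pi+\beta)^2-(\sqrt\pi-4\beta)^2=6\beta\sqrt\pi-17\beta^2\ge\beta\sqrt\pi .$$

Their product is at least $4\beta^2w$, because $\sqrt\pi>4\beta$ and $\pi\ge w$. ∎

**Proof of Theorem 3.4.** If $\tau$ is uniform on $[-\gamma,\gamma]$, then $S_\tau$ misclassifies a given pair with probability $\min\{1,\frac12[1-t_{yy'}h(z_{xx'})/\gamma]_+\}$. So some $\tau$ has $\epsilon_\tau\le HL_{h,\gamma}/2$.

The bound is trivial if $m=0$ or $\beta>1$. Otherwise $\beta^2=O(\ln(kn)\ln(2/\delta)/n)$, and we condition on blocks for which Lemma 3.5 holds.

On any $2n$ points, the candidates for one class have at most

$$1+Bm(2n+1)+B(2nm+1)(m+2)=O(n^3)$$

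patterns. Apply (F4) to each class with confidence $\delta/(2k)$. With probability at least $1-\delta/2$, the square roots of the true and validation errors of every candidate differ by at most $\beta'=O(\sqrt{\ln(kn/\delta)/n})$. The validation error $\hat r_c$ of $A_c$ then satisfies $\sqrt{\hat r_c}\le\sqrt{\rho_c}+8\beta+\beta'$.

The prediction is correct whenever all the sets $A_c$ with $c\ne c^*$ are correct. So $\mathrm{err}(\hat f)\le\sum_{c\ne c^*}\mathrm{err}_c(A_c)$. Let $c^\circ$ maximize $\rho_c$. The choice of $c^*$ gives $\sum_{c\ne c^*}\hat r_c\le\sum_{c\ne c^\circ}\hat r_c$. Two uses of the Euclidean triangle inequality now yield

$$\sqrt{\mathrm{err}(\hat f)}\le\Big(\sum_{c\ne c^\circ}\rho_c\Big)^{1/2}+(8\beta+2\beta')\sqrt k\le\sqrt{\Psi_\pi(\epsilon)}+(8\beta+2\beta')\sqrt k .$$

The second form follows from $(a+b)^2\le(1+\alpha)a^2+(1+1/\alpha)b^2$. ∎

### D. Lower bounds

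**Proof of Theorem 3.6.** Let $r$ attain the maximum in (3).

(a) Take $\mathcal X=\{1,\dots,k,*\}$. Give mass $\pi_c-r_c$ to the example $(c,c)$ and mass $r_c$ to $(*,c)$. The Bayes error is $\sum_cr_c-\max_cr_c$. Let $K_1(x,x')=\mathbf 1\{x=x'\ne*\}$, which is PSD, and let $h(z)=2z-1$. The hinge loss is $2$ on same-class pairs that involve $*$, and $0$ on all other pairs. So

$$HL_{h,1}=2\sum_c\big(\pi_c^2-(\pi_c-r_c)^2\big)\le2\epsilon .$$

For $k=2$ we may assume $r_1=r_2$, by lowering the larger coordinate. Use the kernel $g(x)g(x')$ with $g(1)=1$, $g(2)=-1$ and $g(*)=0$, and take $h(z)=z$. Its hinge loss is $1-(1-2r_1)^2=2\sum_cr_c(2\pi_c-r_c)\le2\epsilon$.

(b) Replace $*$ by $kN$ new points, so that $|\mathcal X|=M=k(N+1)$. Use the PSD kernel $M\mathbf 1\{x=x'\}-1$ and $h(z)=z$. Assign $N$ new points to each class, uniformly at random, and give each new point of class $c$ mass $r_c/N$.

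Every assignment has proportions $\pi$. Hinge loss occurs only on same-class pairs of distinct points, where it equals $2$. Each such pair involves a new point, so $HL_{h,1}\le2\epsilon$ as in (a).

All assignments consistent with a sample give it the same likelihood, so the posterior is uniform over them. Suppose the sample contains $n_c$ distinct new points of class $c$, and leaves $U$ new points unseen. An unseen point has class $c$ with posterior probability $(N-n_c)/U$. Predicting $a$ there contributes expected error

$$\frac1U\sum_{c\ne a}r_c\Big(1-\frac{n_c}N\Big)\ge\frac1U\Big(\Psi_\pi(\epsilon)-\frac nN\Big).$$

Sum over the $U$ unseen points. Some assignment is at least as hard as the average.

(c) Use the same kernel on $M=k$ points. Give $k-1$ of them mass $1/(n+1)$ each, and label them by a uniformly random permutation of $1,\dots,k-1$. The last point has label $k$ and the remaining mass. The hinge loss is zero.

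If $U$ of the first $k-1$ points are unseen, a learner labels at most one of them correctly in expectation. Since $EU=(k-1)(1-\frac1{n+1})^n\ge(k-1)/e$, the expected error is at least $((k-1)/e-1)/(n+1)$. ∎

### E. Explicit forms

**Proof of Proposition 4.1.** With $s_c=\pi_c-r_c\ge0$, the constraint in (3) reads $\sum_cr_c^2+2\sum_cr_cs_c\le\epsilon$. For fixed $r$, the left side is smallest when all of the mass $\sum_c s_c=1-\sum_cr_c$ lies on a class with the smallest coordinate $u$ of $r$. Averaging the other coordinates of $r$ preserves their sum, and increases neither the left side nor the maximum.

So we may take $r=(u+a,\dots,u+a,u)$ with $u,a\ge0$. With $v=1-ku$, the problem is to maximize

$$\frac{k-1}k(1-v)+(k-2)a\quad\text{subject to}\quad(k-1)a^2+\frac{1-v^2}k\le\epsilon,\quad0\le(k-1)a\le v\le1 .$$

Suppose $A=1-k\epsilon\ge0$. For each $v\in[\sqrt A,1]$, the best choice is $a=\sqrt{(v^2-A)/(k(k-1))}$, which satisfies $(k-1)a\le v$. The resulting objective is concave in $v$. It is maximized at $\min(1,v_*)$, where

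$$v_*^2=\frac{A(k-1)^3}{k^2-k-1}.$$

We have $v_*\le1$ exactly when $\epsilon\ge\epsilon_k$. Substituting $v=1$ and $v=v_*$ gives the first two cases. The objective in (3) never exceeds $1-1/k$ and reaches this value at $\epsilon=1/k$, which gives the third. ∎

**Proof of Corollary 4.2.** Use the zero-one cost, the K-loss $1-S_\tau\mathbf 1\{y=y'\}$, and the $k$ K-losses $\frac12(\mathbf 1\{y=c\}+\mathbf 1\{y'=c\})$. The distribution $Q$ of Theorem 3.1 has the same $\sigma$ as $P$. It also has $TP(Q)\ge TP-\Delta$ and $Q(y=c)\le\pi_c+\Delta$.

Let $q(x)$ be the vector of conditional class probabilities under $Q$, and let $\Sigma=E\,q(x)q(x)^\top$. This matrix is PSD with nonnegative entries, and its row sums are $Q(y=c)$. Its largest eigenvalue is therefore at most $\max_c\pi_c+\Delta$. Its trace is at most $E\max_cq_c(x)=1-\mathrm{Bayes}(Q)$. By Cauchy–Schwarz,

$$TP(Q)^2=\big(E[S_\tau\,q(x)\cdot q(x')]\big)^2\le\sigma\,\mathrm{tr}(\Sigma^2)\le\sigma\big(\max_c\pi_c+\Delta\big)\big(1-\mathrm{Bayes}(Q)\big).$$

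Combining this with $\mathrm{err}(\hat f)\le\mathrm{Bayes}(Q)+\Delta$ finishes the proof. ∎
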